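# A SHORT CONVERGENCE PROOF FOR APPROXIMATE PROJECTION ALGORITHMS FOR EQUILIBRIUM AND MULTIVALUED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoa and Thang proved strong convergence of an approximate projection algorithm for solvable equilibrium problems in Hilbert space. The bifunction is pseudomonotone, sequentially weakly upper semicontinuous in the first variable and convex in the second, with a Hausdorff Lipschitz diagonal subdifferential. We give a short, self-contained proof of their theorem: every infinite run converges to the solution nearest to the starting point. The proof has no preliminary boundedness argument, no division into cases and no lemma of Maingé type. It needs the errors to be of smaller order than the anchoring weights, but does not need them to be summable. The same argument gives their companion theorem for multivalued variational inequalities.

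2020 *Mathematics Subject Classification.* 65K10, 47J25, 47J20.

*Key words and phrases.* Equilibrium problem, multivalued variational inequality, approximate projection, Halpern iteration, Tseng's method.

## 1. Introduction

Throughout, H is a real Hilbert space and
$$C=\{x\in \mathrm H: g_i(x)\le 0,\ i=1,\dots,m\}\neq\emptyset ,$$
where the functions $g_i:\mathrm H\to\mathbb R$ are convex, lower semicontinuous and subdifferentiable. A bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal defines the equilibrium problem

$$(EPs)\qquad \text{Find } p\in C \text{ such that } f(p,x)\ge 0\quad\forall x\in C.$$

A mapping $F:C\to 2^{\mathrm H}$ with nonempty values defines the multivalued variational inequality

$$(MVIPs)\qquad \text{Find } p\in C \text{ such that, for some } u_p\in F(p),\ \ \langle u_p,x-p\rangle\ge0\quad\forall x\in C.$$

Khoa and Thang [5] solve both problems by combining an inexact form of Tseng's method [12], Halpern's anchoring step [3]
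$$x^{k+1}=t_kx^0+(1-t_k)z^k,$$
and adaptive step sizes of the kind used in [7]. Their main result [5, Theorem 3.7] states that, under assumptions $(\mathcal T_1)$–$(\mathcal T_4)$ below, $x^k$ converges strongly to the solution $p$ of $(EPs)$ nearest to $x^0$. After a one-step estimate, they show that the iterates are bounded. They then argue separately according to whether or not $\|x^k-p\|$ is eventually nonincreasing, using Maingé's lemma [8] in the second case.

Similar tools appear in the general theory of Halpern iterations. Aoyama, Kimura and Kohsaka [1] use boundedness and Maingé's lemma. Saejung and Yotkaew [11] place the two cases inside a lemma on real sequences. Barros et al. [2], working in $\mathbb R^n$, use another scalar lemma, proved by studying level crossings. The argument closest to ours is that of Khatibzadeh and Mohebbi [4, Theorem 2.3], for strongly quasi-nonexpansive sequences without errors. As is usual in CAT(0) spaces (see also [10]), they retain the term $-t_k(1-t_k)\|z^k-x^0\|^2$ in the expansion of $\|x^{k+1}-p\|^2$. They too prove boundedness first, and they conclude with the lemma of [11].

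The aim of this paper is to prove [5, Theorem 3.7] with neither a boundedness step nor such a lemma. We retain the same negative term and combine it with the residual $d_k$ of the Tseng step, obtaining the single quantity
$$b_k=\|z^k-x^0\|^2+c\,\frac{d_k^2}{t_k}+o(1),\qquad c>0 .$$
Convergence follows at once from $\liminf b_k\ge\|x^0-p\|^2$. A subsequence violating this inequality is automatically bounded and has vanishing residual. It therefore clusters weakly at a solution closer to $x^0$ than $p$, which is impossible.

Dividing the residual by $t_k$ is also a known device. We recall it from work of H.-K. Xu, Y. Yao and their coauthors on split feasibility and related problems, and have not traced its first appearance. The closing scalar recursion is the simplest case of Xu's lemma [13], and the one-step estimate is that of [5], with a shorter derivation. Our contribution is the observation that the two devices together remove both the boundedness argument and the case distinction. The variational characterization of the projection, the convexity of the solution set and the summability of the errors are not needed either. No convergence lemma from these papers is assumed.

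Section 2 lists the elementary facts we use. Section 3 contains the algorithm and the whole proof of the main theorem, and Section 4 treats $(MVIPs)$. Since the iterations are unchanged, we refer to [5, Section 5] for computational experiments.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence and $\rho(\cdot,\cdot)$ for the Hausdorff distance.

**Definition.** (i) A bifunction $f$ is *pseudomonotone on* $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$.

(ii) A mapping $F$ is *pseudomonotone on* $C$ if $\langle v,x-y\rangle\ge0$ implies $\langle u,x-y\rangle\ge0$ for $x,y\in C$, $u\in F(x)$, $v\in F(y)$.

(iii) A function $h:C\to\mathbb R$ is *sequentially weakly upper semicontinuous* if $\limsup h(y^k)\le h(q)$ whenever $y^k\rightharpoonup q$ in $C$.

We use three standard facts. Bounded sequences in H have weakly convergent subsequences, the norm is weakly lower semicontinuous, and closed convex sets such as $C$ are weakly closed. We also use two identities, each verified by expanding the squares.

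**Lemma 2.1.** *For $x,y,z,p\in\mathrm H$ and $t\in[0,1]$,*

(i) $\|z-p\|^2=\|x-p\|^2-\|x-y\|^2+\|z-y\|^2+2\langle z-x,y-p\rangle$;

(ii) $\|tx+(1-t)z-p\|^2=t\|x-p\|^2+(1-t)\|z-p\|^2-t(1-t)\|z-x\|^2$.

## 3. Algorithm for equilibrium problem

Let $S$ be the solution set of $(EPs)$. For $x\in C$ put
$$\partial_2f(x,x)=\{u\in\mathrm H:\langle u,y-x\rangle\le f(x,y)\ \ \forall y\in C\}.$$
The assumptions are those of [5].

$\mathcal T_1$. $f$ vanishes on the diagonal and is pseudomonotone on $C$, and each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.

$\mathcal T_2$. For some $L>0$, $\rho(\partial_2f(x,x),\partial_2f(y,y))\le L\|x-y\|$ for all $x,y\in C$.

$\mathcal T_3$. $S\ne\emptyset$.

$\mathcal T_4$. Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.

Feasibility is restored by the following procedure, in which $g=\max_i g_i$.

**Procedure A** ([5, 6]). Given $x\in\mathrm H$, start from $y=x$. While $y\notin C$, choose $w\in\partial g(y)$ and replace $y$ by $y-sw$, where $s=2g(y)/\|w\|^2$. The output is denoted by $R(x)$.

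If $p\in C$ and $y\notin C$, then $\langle w,y-p\rangle\ge g(y)-g(p)\ge g(y)>0$. Hence $w\neq0$ and
$$\|y-sw-p\|^2=\|y-p\|^2-2s\big(\langle w,y-p\rangle-g(y)\big)\le\|y-p\|^2 .$$
Therefore
$$\|R(x)-p\|\le\|x-p\|\qquad\forall p\in C. \tag{1}$$

**Algorithm 3.1** ([5, Algorithm 3.2]). Fix $x^0\in C$, $\lambda_0>0$, $\nu\in(0,1)$, $\overline L>L$, and sequences $t_k\in(0,1)$, $\epsilon_k,\eta_k\in[0,1)$, $\rho_k>0$ with
$$t_k\to0,\qquad \sum_k t_k=\infty,\qquad \frac{\epsilon_k}{t_k}\to0,\qquad\frac{\eta_k}{t_k}\to0,\qquad\sum_k\rho_k<\infty. \tag{2}$$
For $k=0,1,\dots$ perform the following steps.

**Step 1.** Put $\bar x^k=R(x^k)$.

**Step 2.** Pick $u^k\in\partial_2f(\bar x^k,\bar x^k)$, and stop if $u^k=0$. Find $y^k\in C$ with
$$\langle y^k-\bar x^k+\lambda_ku^k,\,x-y^k\rangle\ge-\epsilon_k\qquad\forall x\in C, \tag{3}$$
and write $d_k=\|\bar x^k-y^k\|$.

**Step 3.** Pick $v^k\in\partial_2f(y^k,y^k)$ with $\|u^k-v^k\|\le\overline Ld_k$, and stop if $v^k=0$. Put
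$$\theta_k=\min\Big\{\frac{\eta_k}{\|u^k\|d_k},\,\eta_k\Big\},\qquad \lambda_{k+1}=\min\Big\{\frac{\nu d_k}{\|u^k-v^k\|},\,\lambda_k+\rho_k\Big\},$$
reading a fraction with zero denominator as $+\infty$, and
$$z^k=y^k+\theta_k(y^k-\bar x^k)+\lambda_k(u^k-v^k),\qquad x^{k+1}=t_kx^0+(1-t_k)z^k .$$

*Remark 3.2.* (i) The required choices exist. The point $y^k=P_C(\bar x^k-\lambda_ku^k)$ satisfies (3). A suitable $v^k$ exists by $(\mathcal T_2)$ if $d_k>0$, and $v^k=u^k$ serves if $d_k=0$. If the algorithm stops, then $\bar x^k$ or $y^k$ lies in $S$, by the definition of $\partial_2f$.

(ii) As in [5], the convergence theorem concerns runs that generate an infinite sequence. In particular, each call of Procedure A is understood to terminate, a point for which [5] refers to [6]. We use only $R(x)\in C$ and (1), so $R=P_C$ is also allowed.

(iii) In [5] it is assumed in addition that $\sum\epsilon_k<\infty$ and $\sum\eta_k<\infty$. Condition (2) is weaker: it admits $t_k=(k+2)^{-1/2}$ and $\epsilon_k=\eta_k=(k+2)^{-1}$.

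We begin with the estimate for one iteration.

**Lemma 3.3.** *Assume $(\mathcal T_1)$–$(\mathcal T_4)$ and consider an infinite run of Algorithm 3.1. Let $p\in S$ and $\kappa\in(\nu,1)$. Then*

(i) *$\lambda_k$ has a finite positive limit, and $\|z^k-y^k\|\le\kappa d_k$ for all large $k$;*

(ii) *with $e_k=4\epsilon_k+2\lambda_k\eta_k$, we have $e_k/t_k\to0$ and, for all large $k$,*
$$\|z^k-p\|^2\le\|x^k-p\|^2-(1-\kappa^2)d_k^2+e_k .$$

*Proof.* (i) Step 3 gives $\min\{\nu/\overline L,\lambda_k\}\le\lambda_{k+1}\le\lambda_k+\rho_k$. Thus $\lambda_k\ge\min\{\nu/\overline L,\lambda_0\}$ and $\lambda_k+\sum_{i\ge k}\rho_i$ is nonincreasing, so $\lambda_k$ has a finite positive limit. Step 3 also gives
$$\|z^k-y^k\|\le(\eta_k+\nu\lambda_k/\lambda_{k+1})\,d_k,$$
and the coefficient tends to $\nu<\kappa$.

(ii) That $e_k/t_k\to0$ follows from (i) and (2). Pseudomonotonicity gives $f(\cdot,p)\le0$ on $C$, so
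$$\langle u^k,\bar x^k-p\rangle\ge0,\qquad\langle v^k,y^k-p\rangle\ge0. \tag{4}$$
Write
$$z^k-\bar x^k=(1+\theta_k)(y^k-\bar x^k+\lambda_ku^k)-\lambda_kv^k-\lambda_k\theta_ku^k$$
and take the inner product with $y^k-p$. Applying (3) to the first term and (4) to the other two, we get
$$\langle z^k-\bar x^k,y^k-p\rangle\le(1+\theta_k)\epsilon_k+\lambda_k\theta_k\langle u^k,\bar x^k-y^k\rangle\le2\epsilon_k+\lambda_k\eta_k .$$
Lemma 2.1(i) and part (i) now yield $\|z^k-p\|^2\le\|\bar x^k-p\|^2-d_k^2+\kappa^2d_k^2+e_k$ for large $k$, and (1) finishes the proof. □

We can now prove the main theorem.

**Theorem 3.4** (cf. [5, Theorem 3.7])**.** *Let $f$ satisfy $(\mathcal T_1)$–$(\mathcal T_4)$. Then every infinite sequence $\{x^k\}$ generated by Algorithm 3.1 converges strongly to $P_S(x^0)$, the unique point of $S$ nearest to $x^0$.*

*Proof.* By $(\mathcal T_1)$, the nonempty set $S$ is sequentially weakly closed. Hence it contains a point $p$ nearest to $x^0$, namely a weak cluster point of a minimizing sequence. We show that $x^k\to p$ for any such $p$, which also proves uniqueness.

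Put $r=\|x^0-p\|$, $\xi_k=\|x^k-p\|^2$ and
$$b_k=\|z^k-x^0\|^2+(1-\kappa^2)\frac{d_k^2}{t_k}-\frac{e_k}{t_k}.$$
By Lemma 2.1(ii) and Lemma 3.3(ii), for all large $k$,
$$\xi_{k+1}\le(1-t_k)\xi_k+t_k\big[r^2-(1-t_k)b_k\big]. \tag{5}$$

We claim that $\liminf b_k\ge r^2$. Otherwise $b_k\le\beta<r^2$ along a subsequence, to which we restrict $k$ in this paragraph. The first two terms of $b_k$ are nonnegative and the third tends to $0$, so
$$\limsup\|z^k-x^0\|^2\le\beta\qquad\text{and}\qquad d_k^2=O(t_k)\to0 .$$
Passing to a further subsequence, we have $z^k\rightharpoonup q$ with $\|q-x^0\|^2\le\beta<r^2$. By Lemma 3.3(i), also $y^k\rightharpoonup q$, and so $q\in C$. For each $x\in C$, (3) and $\|u^k-v^k\|\le\overline Ld_k$ give
$$\langle v^k,x-y^k\rangle\ge-\frac{\epsilon_k}{\lambda_k}-\Big(\frac1{\lambda_k}+\overline L\Big)d_k\|x-y^k\|\longrightarrow0 . \tag{6}$$
Since $f(y^k,x)\ge\langle v^k,x-y^k\rangle$, it follows that $f(q,x)\ge\limsup f(y^k,x)\ge0$. Thus $q$ is a point of $S$ closer to $x^0$ than $p$. This contradiction proves the claim.

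Let $\delta>0$. By the claim and $t_k\to0$, there is $K$ such that for $k\ge K$ inequality (5) holds with its bracket at most $\delta$. Then $\xi_{k+1}-\delta\le(1-t_k)(\xi_k-\delta)$ for $k\ge K$, and since $\sum t_k=\infty$,
$$\xi_{k+1}-\delta\le(\xi_K-\delta)\prod_{i=K}^k(1-t_i)\longrightarrow0 .$$
Hence $\limsup\xi_k\le\delta$ for every $\delta>0$, that is, $x^k\to p$. □

## 4. Algorithm for multivalued variational inequality

In this section $S$ denotes the solution set of $(MVIPs)$.

**Algorithm 4.1** ([5, Algorithm 4.1]). Run Algorithm 3.1, under condition (2), with $F(x)$ in place of $\partial_2f(x,x)$.

We impose the assumptions of [5, Section 4], but need them only on $C$.

$\mathcal A_1$. $F$ is pseudomonotone on $C$, and $\rho(F(x),F(y))\le L\|x-y\|$ for all $x,y\in C$.

$\mathcal A_2$. $S\neq\emptyset$.

$\mathcal A_3$. If $y^k\rightharpoonup q$ in $C$ and $v^k\in F(y^k)$, then a subsequence of $\{v^k\}$ converges weakly to an element of $F(q)$.

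The upper semicontinuity of $f$ is replaced by the next lemma, a version of Minty's line segment argument [9].

**Lemma 4.2.** *Assume $(\mathcal A_1)$ and $(\mathcal A_3)$. Let $y^k\rightharpoonup q$ in $C$ and $v^k\in F(y^k)$, and suppose that $\liminf\langle v^k,x-y^k\rangle\ge0$ for every $x\in C$. Then $q\in S$.*

*Proof.* By $(\mathcal A_3)$ we may assume $v^k\rightharpoonup v\in F(q)$. Suppose that $\langle v,x-q\rangle<0$ for some $x\in C$, and put $x_s=q+s(x-q)$ for $s\in(0,1)$. Since $x_s-y^k=(x-y^k)+(1-s)(q-x)$,
$$\liminf_k\langle v^k,x_s-y^k\rangle\ge(1-s)\langle v,q-x\rangle>0 .$$
By pseudomonotonicity, each $w\in F(x_s)$ satisfies $\langle w,x_s-y^k\rangle\ge0$ for large $k$. Letting $k\to\infty$ gives $\langle w,x-q\rangle\ge0$. By the Lipschitz condition there are $w_s\in F(x_s)$ with $w_s\to v$ as $s\to0$. Hence $\langle v,x-q\rangle\ge0$, a contradiction. □

**Theorem 4.3** (cf. [5, Theorem 4.2])**.** *Let $F$ satisfy $(\mathcal A_1)$–$(\mathcal A_3)$. Then every infinite sequence $\{x^k\}$ generated by Algorithm 4.1 converges strongly to $P_S(x^0)$.*

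*Proof.* The proofs of Lemma 3.3 and Theorem 3.4 use $f$ in exactly three places.

First, they use (4). For $p\in S$, this now follows from $\langle u_p,x-p\rangle\ge0$ on $C$ and the pseudomonotonicity of $F$.

Second, they use that $S$ is sequentially weakly closed. This follows from Lemma 4.2 with $y^k\in S$ and $v^k=u_{y^k}$.

Third, they deduce $q\in S$ from (6). This is Lemma 4.2 itself.

All other lines of the two proofs apply unchanged. □
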